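\documentclass[11pt]{article}
\usepackage[totalwidth=14.5cm,totalheight=21.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PP}{\textsf{P}}
\newcommand{\mwdp}{\textsc{MWDP}\xspace}
\newcommand{\mwop}{\textsc{MWOP}\xspace}
\newcommand{\mwsdp}{\textsc{MWSDP}\xspace}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\title{No Complexity Dichotomy for Maximum Weighted Digraph Partition
on Planar Digraphs, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the Maximum Weighted Digraph Partition problem (MWDP) with $k\times k$
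matrices on planar digraphs. For every language $L$ in \NP{} we construct one matrix,
whose size depends on $L$, for which computing the optimum is polynomial-time Turing
equivalent to $L$. The same holds on planar symmetric digraphs and, with a finite family
of $\{0,1\}$-matrices, on planar oriented graphs. Hence, unless $\PP=\NP$, the
Thapper--\v{Z}ivn\'y dichotomy for finite-valued constraint satisfaction has no planar
analogue, and planar tractability is undecidable. We also obtain planar polymatrix games
whose maximum welfare is computable in polynomial time, while finding a profile that
attains it is equivalent to any prescribed total \NP{} search problem.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines which complexities the \textsc{Maximum Weighted Digraph Partition}
problem (\mwdp) can have on planar digraphs. The problem is due to Deligkas, Eiben, Gutin,
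Neary and Yeo~\cite{DEGNY}, who used it to study welfare maximization in polymatrix games.
For $2\times2$ matrices they proved that one dichotomy governs arbitrary, oriented and
symmetric digraphs. They asked what happens under a further restriction of the digraph,
namely bipartiteness, and what happens for $k\times k$ matrices. We combine larger matrices
with the restriction to planar digraphs, and show that every degree of difficulty in \NP{}
then occurs. Applications to games and to valued constraint satisfaction are given in
Sections~\ref{sec:games} and~\ref{sec:vcsp}. The proof occupies
Sections~\ref{sec:hit}--\ref{sec:equiv}, and Section~\ref{sec:disc} lists open problems.

\paragraph{Maximum Weighted Digraph Partition$(\fcal)$.}
Fix a finite family $\fcal$ of rational $k\times k$ matrices. The input of $\mwdp(\fcal)$
consists of
\begin{itemize}
\item a digraph $D$, without loops or parallel arcs unless we say otherwise;
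\item a nonnegative rational weight $c(uv)$ for every arc $uv$, written in binary;
\item a matrix $f(uv)\in\fcal$ for every arc $uv$.
\end{itemize}
A \emph{partition} is a map $P:V(D)\to\{1,\dots,k\}$, and we wish to maximize
\[
w^P(D)=\sum_{uv\in A(D)}c(uv)\cdot f(uv)_{P(u),P(v)}.
\]
As in~\cite{DEGNY}, \mwop denotes the restriction to \emph{oriented graphs} (no two arcs
are opposite), and \mwsdp the restriction to \emph{symmetric digraphs} (arcs come in
opposite pairs).

\medskip

An \emph{\NP{} search problem} is a polynomial-time decidable set $W$ of pairs $(x,y)$ of
binary strings, with $|y|$ polynomially bounded in $|x|$. If $(x,y)\in W$, then $y$ is a
\emph{witness} for $x$. Let $L(W)$ be the set of strings that have a witness. To
\emph{solve} $W$ is to find a witness for a given $x$ or report that none exists, and $W$
is \emph{total} if every string has a witness. Throughout, \emph{equivalent} and
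\emph{\NP-hard} refer to polynomial-time Turing reductions.

\begin{theorem}\label{thm:main}
For every \NP{} search problem $W$ there are an integer $k$, a $k\times k$ matrix $M$ of
nonnegative integers, and a finite family $\bcal$ of $k\times k$ $\{0,1\}$-matrices, such
that each of $\mwdp(\{M\})$, $\mwsdp(\{M\})$ and $\mwop(\bcal)$, restricted to planar
digraphs, has the following properties.
\begin{enumerate}
\item Computing the maximum weight is equivalent to deciding $L(W)$.
\item Finding a partition of maximum weight is equivalent to solving $W$.
\end{enumerate}
For $\mwdp(\{M\})$ this remains true if loops and parallel arcs are allowed. Both $M$ and
$\bcal$ can be computed from a machine deciding $W$ together with its polynomial bounds.
\end{theorem}

Conversely, by binary search, computing the maximum weight for any fixed $\fcal$ is
equivalent to a language in \NP. So the complexities of the planar optimum are exactly the
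complexities of languages in \NP. Our values of $k$ are enormous, and the theorem says
nothing about small $k$.

With loops and parallel arcs allowed, \mwdp is the binary finite-valued constraint
satisfaction problem (CSP). On unrestricted instances every finite-valued CSP is
polynomial-time solvable or \NP-hard. This was proved by Cohen et al.~\cite{CCJK} for
$k=2$ and by Thapper and \v{Z}ivn\'y~\cite{TZ} for all $k$. Planarity creates new tractable
cases, such as \textsc{MaxCut}~\cite{Hadlock}. Planar Boolean CSPs have nevertheless been
classified~\cite{DK,KKR}. Fulla and \v{Z}ivn\'y~\cite{FZ} classified the planar valued CSPs
in which all $\{0,1\}$-valued unary costs are available, and left the general
classification open. For counting weighted homomorphisms from planar graphs there are
recent dichotomies~\cite{CMY,LM}, while tractability of more general planar counting
problems is undecidable unless $\textsf{FP}=\#\PP$~\cite{Undec}. Theorem~\ref{thm:main}
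shows that, unless $\PP=\NP$, the programme of~\cite{FZ} cannot end in a dichotomy, even
for a single binary cost function with finite values.

The main difficulty is that \mwdp has no hard constraints. Feder and Vardi~\cite{FV} showed
how suitable forbidden patterns can simulate any problem in \NP; see also~\cite{KN}. In
\mwdp, however, every constraint can be violated, at a price chosen by the input. An
algorithm must therefore find a cheapest set of arcs that meets all obstructions, and such
problems tend to be \NP-hard even when the obstructions are easy to recognize. For example,
it is \NP-hard to meet all triangles of a planar graph with the fewest edges~\cite{BKM}.

We overcome this by arranging that every obstruction is a $4$-connected triangulation whose
triangles are all directed. Such triangulations form a cross-free family of directed cuts
in the planar dual, so they can be met optimally in polynomial time
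(Section~\ref{sec:hit}). In Section~\ref{sec:target} we build a finite edge-labelled target
whose planar obstructions are exactly the triangulations that encode strings outside
$L(W)$. In Section~\ref{sec:equiv} we choose the payoffs so that the cheapest way to change
an edge never creates a new obstruction.

Several ingredients are borrowed. The use of cross-free families of directed cuts goes back
to Lucchesi and Younger~\cite{LY} and Edmonds and Giles~\cite{EG}. Running an oblivious
machine only on grids that have been marked as complete is an idea of Feder and
Vardi~\cite{FV}. The passage from local rules to a finite target follows the restricted
dualities of Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO1} and their coloured version
by Madelaine~\cite{Mad}.

\section{Applications in Polymatrix Games}\label{sec:games}

Following~\cite{DEGNY}, we view a weighted symmetric digraph $D$ and a $k\times k$ matrix
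$M$ as a polymatrix game. Every vertex $u$ is a player, who selects an action
$P(u)\in\{1,\dots,k\}$ and receives $\sum_{v:\,uv\in A(D)}c(uv)M_{P(u),P(v)}$. The
\emph{social welfare} of the profile $P$ is the sum of these payoffs, which is $w^P(D)$.

\begin{corollary}\label{cor:games}
For every total \NP{} search problem $W$ there is a payoff matrix $M$ such that, for games
on planar symmetric digraphs, the maximum social welfare can be computed in polynomial
time, while finding a profile of maximum social welfare is equivalent to solving $W$.
\end{corollary}

\pf Apply Theorem~\ref{thm:main}. The language $L(W)$ contains every string.~\qed

\medskip

Thus for one fixed payoff matrix, finding an efficient outcome on a planar network is
equivalent to factoring integers. For another it is equivalent to the
\textsf{PPAD}-complete problem of finding a Nash equilibrium of a bimatrix game~\cite{CDT}.

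\section{Applications in Valued Constraint Satisfaction}\label{sec:vcsp}

Both results in this section hold with or without loops and parallel arcs. They therefore
also apply to the planar valued CSPs of~\cite{FZ}, with cost function $-M$.

\begin{corollary}\label{cor:ladner}
If $\PP\neq\NP$, then there is a matrix $M$ such that $\mwdp(\{M\})$ on planar digraphs is
neither polynomial-time solvable nor \NP-hard. This holds both for computing the maximum
weight and for finding an optimal partition.
\end{corollary}

\pf Let $L_0$ be the \NP-complete language of pairs consisting of a Boolean formula and a
partial assignment that extends to a satisfying one. Encode the pairs so that their length
depends only on the formula. Ladner's construction~\cite{Ladner} gives a set $E$ of
integers, with $n\in E$ decidable in time polynomial in $n$, such that
$L=\{x\in L_0:|x|\in E\}$ is neither in \PP{} nor \NP-hard. Define $W$ by taking the
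satisfying extensions as the witnesses for $x\in L$. We can solve $W$ with an oracle for
$L=L(W)$ by fixing one variable at a time. Now apply Theorem~\ref{thm:main}.~\qed

\begin{corollary}\label{cor:undec}
If $\PP\ne\NP$, then no algorithm decides, given an integer matrix $M$, whether
$\mwdp(\{M\})$ on planar digraphs is polynomial-time solvable.
\end{corollary}

\pf Given a Turing machine $U$, define $W$ as follows. If $U$ halts on the empty input
within $|x|$ steps, then the witnesses for $x$ are the satisfying assignments of the formula
encoded by $x$. Otherwise the empty string is the only witness. Compute $M$ by
Theorem~\ref{thm:main}. If $U$ never halts, the planar problem is polynomial-time solvable.
If $U$ halts, then $L(W)$ differs from \textsc{Sat} on finitely many strings, and the planar
problem is \NP-hard.~\qed

\section{Proving the Polynomial Part: Meeting Cyclic Triangulations}\label{sec:hit}

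A \emph{cyclic triangulation} is an orientation of a $4$-connected maximal planar graph in
which every triangle is a directed cycle. All drawings are on the sphere $\mathbb S^2$.

Two subsets $X,Y$ of a set $V$ \emph{cross} if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and
$V\setminus(X\cup Y)$ are all nonempty. Complementing $X$ or $Y$ does not affect whether
they cross. We use the following classical result; see also~\cite[Section~13.4]{Schrijver}.

\begin{theorem}[Edmonds and Giles~\cite{EG}]\label{thm:EG}
Let $\mathcal X$ be a family of vertex sets of a directed multigraph, no two of which cross.
Form the matrix with a row for each $X\in\mathcal X$ and a column for each arc, whose entry
is $1$ if the arc enters $X$, $-1$ if it leaves $X$, and $0$ otherwise. This matrix is
totally unimodular.
\end{theorem}

\begin{theorem}\label{thm:hit}
Given a planar oriented graph $G$ with nonnegative rational arc prices, and a list $\scal$
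of subgraphs of $G$ that are cyclic triangulations, one can find in polynomial time a
cheapest set of arcs that meets every member of $\scal$.
\end{theorem}

\pf Fix a drawing of $G$. The dual digraph has a vertex for each face of $G$ and, for each
arc $e$, an arc $e^*$ from the face on the left of $e$ to the face on its right.

Let $S\in\scal$. Every face of $S$ is bounded by a directed triangle, so it lies on the
right of all three of its arcs or on the left of all three. Call it a \emph{right face} or a
\emph{left face} accordingly. Let $X_S$ be the set of faces of $G$ that are contained in
right faces of $S$. If $e$ is an arc of $S$, then $e^*$ enters $X_S$. If not, both sides of
$e$ lie in the same face of $S$, so $e^*$ neither enters nor leaves $X_S$.

\medskip\noindent\textbf{Claim:} For distinct $S,S'\in\scal$, the sets $X_S$ and $X_{S'}$
do not cross.

\smallskip\noindent\textbf{Proof of Claim:} We may assume that some arc of $S'$ is not in
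$S$. Its interior lies in an open face $\Delta$ of $S$. The three vertices on the boundary of
$\Delta$ are pairwise adjacent in $S$, and $G$ has at most one arc between two vertices.
Hence this arc has an end in $\Delta$. Deleting the three vertices leaves $S'$ connected, so
all of $S'$ lies in the closure of $\Delta$.

The complement of this closure is connected and disjoint from $S'$, so it is contained in
one face $\Delta'$ of $S'$. Thus every face of $G$ lies in $\Delta$ or in $\Delta'$. Either
$X_S$ or its complement contains all faces of $G$ in $\Delta$, and either $X_{S'}$ or its
complement contains all those in $\Delta'$. These two sets together contain every face of
$G$, which proves the claim.

\medskip

By Theorem~\ref{thm:EG}, the incidence matrix $Z$ of $\scal$ against the arcs of $G$ is
totally unimodular. Therefore the polytope
$\{z:Zz\ge\mathbf 1,\ \mathbf 0\le z\le\mathbf 1\}$ is integral, and linear programming finds
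a vertex of minimum price in polynomial time.~\qed

\section{Constructing the Target Graph}\label{sec:target}

Fix an \NP{} search problem $W$. We encode its instances first as rectangular pictures
(Section~\ref{sec:pictures}) and then as labelled cyclic triangulations
(Section~\ref{sec:spheres}). We detect these by local rules (Section~\ref{sec:rules}), and
turn the rules into a finite graph (Section~\ref{sec:finite}).

\subsection{Pictures and Tilings}\label{sec:pictures}

Let $x$ be a binary string, and let $m,h\ge2$ with $|x|\le m+1$. The \emph{picture} of $x$
with width $m$ and height $h$ consists of the \emph{points} $(i,j)$ with $0\le i\le m$ and
$0\le j\le h$. Each point carries a \emph{symbol}, which records
\begin{itemize}
\item the sides of the rectangle on which it lies (\emph{left}, \emph{right},
\emph{bottom}, \emph{top});
\item the parity of $i+j$;
\item a letter, which is $0$, $1$ or blank. The bottom row spells $x$ followed by blanks, and
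all other letters are blank.
\end{itemize}
Let $\Sigma$ be the finite set of symbols.

Pictures can be recognized locally. Take a rectangular array of symbols, with at least two
rows and two columns, in which every $2\times2$ block occurs in some picture. Then the
attributes left and right are constant on each column, and can hold only on the first and
the last column, respectively. The analogous statement holds for rows. If the first entry is
left and bottom and the last entry is right and top, then the array is a picture. Indeed,
the blocks force the parities, force blanks above the bottom row, and forbid a bit directly
after a blank. No block meets two opposite sides, so the width and height are at least $2$.

Given a finite set $\Gamma$ of \emph{tiles} and a set $\Theta$ of $2\times2$ blocks over
$\Sigma\times\Gamma$, a \emph{tiling} of a picture assigns a tile to each point so that
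every $2\times 2$ block belongs to $\Theta$.

\begin{lemma}\label{lem:tiles}
There are $\Gamma$, $\Theta$ and a polynomial-time decidable class of pictures, called
\emph{large}, such that each of the following can be done in polynomial time.
\begin{enumerate}
\item Given $x$, construct a large picture of $x$.
\item Given a picture that is not large, construct a tiling of it.
\item Given a large picture of $x$, convert a witness for $x$ into a tiling, and a tiling
into a witness for $x$.
\end{enumerate}
\end{lemma}

\pf Take a nondeterministic machine with one tape, indexed by $0,1,2,\dots$, which starts at
position $0$, guesses $y$ and tests whether $(x,y)\in W$. We use the usual oblivious
simulation, in which the head sweeps a premarked segment of tape a prescribed number of
times. Thus all runs on $x$ have the same polynomially bounded length $t(x)$ and the same
head movements, and every run enters the accepting or the rejecting state exactly at its last
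step. Call a picture of $x$ large if $t(x)\le h$ and the head never moves beyond position
$m$. This can be tested by simulating one run, and Part~1 is clear.

Give the accepting state an idle transition. A tile records a tape letter and whether the head
is present. If it is, the tile also records a non-rejecting state, an applicable transition,
and whether the head has just come from the left, come from the right, or stayed. The set
$\Theta$ imposes the following conditions.
\begin{itemize}
\item On the bottom side the tape letters are the letters of the symbols, and the head is
present exactly at the left end, in the initial state.
\item A tape letter is copied to the point above it, unless the head is present, in which case
it is changed as the recorded transition prescribes.
\item A point above the bottom side has a head that came from a given direction, in a given
state, exactly when the corresponding point of the previous row records a transition with this
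effect. No head comes from outside the rectangle.
\end{itemize}
Each condition can be checked on $2\times2$ blocks. A tiling displays a run, one configuration
per row, except that the head disappears for good if it crosses the right side. If the picture
is not large, the final state is never displayed, so any run gives a tiling. If it is large,
every tiling displays a complete accepting run, and every accepting run gives a tiling.~\qed

\medskip

Call a picture \emph{bad} if it has no tiling. By Lemma~\ref{lem:tiles}, a picture of $x$ is
bad if and only if it is large and $x\notin L(W)$.

\subsection{Spheres}\label{sec:spheres}

Let $J$ be an even constant, specified below. A \emph{labelled graph} is a simple graph with an
integer $\lambda(u,v)\in[-J,J]$ for each ordered pair of adjacent vertices, where
$\lambda(v,u)=-\lambda(u,v)$. A \emph{homomorphism} of labelled graphs is a map of vertices
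that preserves edges and labels. We regard an edge with $\lambda(u,v)>0$ as an arc from $u$ to
$v$.

For a picture $Q$ we define a labelled graph $S_Q$, called a \emph{sphere}. Draw the square grid
on the points of $Q$. In every face, including the outer one, place a \emph{face vertex} and join
it to all points on the boundary of that face. The vertex in the outer face is the \emph{pole}.
Orient the edges by the rule
\[
\text{even point}\ \to\ \text{odd point}\ \to\ \text{face vertex}\ \to\ \text{even point}.
\]
Every triangle has one vertex of each kind, so it is directed. Since $m,h\ge2$, the face
boundaries of the grid are induced cycles, so every triangle of $S_Q$ bounds a face. A maximal
planar graph with at least five vertices and no separating triangle is $4$-connected. Hence $S_Q$
is a cyclic triangulation.

Each neighbour of a point lies in one of nine \emph{directions}: N, E, S, W for points; NE, SE,
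SW, NW for inner face vertices; and \emph{out} for the pole. If $u$ is a point, the \emph{port} of
the edge $uv$ at $u$ consists of the symbol of $u$ and the direction of $v$. If $u$ is a face
vertex, the port is $*$. Number the ordered pairs of possible ports by the odd integers
$1,3,\dots,J-1$; this defines $J$. For an arc $uv$ of $S_Q$, let $\lambda(u,v)$ be the number of
the pair (port at $u$, port at $v$).

Thus all labels of a sphere are odd, and $\lambda(u,v)$ determines the ports at $u$ and at $v$,
whatever its sign. If $u$ is not the pole, the labels $\lambda(u,v)$ are distinct for distinct
neighbours $v$. The triangles containing such a vertex $u$ form the \emph{wheel at $u$}. Its
\emph{centre} is $u$, and its \emph{rim} is a cycle of length $4$, $6$ or $8$.

\begin{lemma}\label{lem:inj}
Every homomorphism $\varphi$ from a sphere $S_Q$ to a planar labelled graph $G$ is injective.
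\end{lemma}

\pf Draw $S_Q$ and $G$ on two copies of $\mathbb S^2$. The edges at the centre of a wheel have
distinct labels, and $G$ is simple, so $\varphi$ is injective on every wheel.

Let $T=abc$ be a face of $S_Q$, where $a$ and $b$ are points. Let $a',b',c'$ be the third vertices
of the faces across $bc$, $ca$, $ab$, respectively. The wheel at $a$ contains a path from $b'$ to
$c'$ that avoids $T$, and the wheel at $b$ contains such a path from $a'$ to $c'$. So
$\varphi(a'),\varphi(b'),\varphi(c')$ lie strictly on the same side of the triangle $\varphi(T)$.
Let $\Delta_T$ be the closed disc on its other side.

Extend $\varphi$ to a continuous map $\Phi:\mathbb S^2\to\mathbb S^2$ that sends each edge
homeomorphically onto its image and each closed face $T$ homeomorphically onto $\Delta_T$. All
fibres of $\Phi$ are finite.

Let $u$ be a vertex other than the pole, and let $T$ be a face containing $u$. The vertices of the
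wheel at $u$ outside $T$ form a path that contains two of $a',b',c'$, so their images lie outside
$\Delta_T$. Hence the interiors of the discs $\Delta_T$ with $u\in T$ are distinct faces of the image
of this wheel. It follows that $\Phi$ is injective on the union of the closed faces containing $u$.
The interiors of these unions cover everything except the pole. By invariance of domain, $\Phi$ is a
local homeomorphism everywhere except possibly at the pole.

Let $q$ be the image of the pole. The restriction
\[
\Phi:\ \mathbb S^2\setminus\Phi^{-1}(q)\ \longrightarrow\ \mathbb S^2\setminus\{q\}
\]
is a proper local homeomorphism, and hence a covering map. Its domain is connected, because
$\Phi^{-1}(q)$ is finite, and its target is simply connected. So the restriction is a bijection.
Finally, suppose that $\Phi(p)=q$ for some $p$ other than the pole. A small neighbourhood of $p$ is
mapped onto a neighbourhood of $q$, which also contains the image of everything close enough to the
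pole. This contradicts the injectivity of the restriction.~\qed

\subsection{Detecting Spheres by Local Rules}\label{sec:rules}

Let $G$ be any labelled graph. A \emph{cell} of $G$ is a homomorphism to $G$ from the wheel at a point
$z$ of some sphere. We record it only as the tuple of images, indexed by \emph{positions}: the centre
and the directions at $z$. The \emph{symbol} of the cell is the symbol of $z$, which can be read from
the labels at its centre.

Consider the union of the wheels at four points $z$, $z+(1,0)$, $z+(0,1)$, $z+(1,1)$ of some sphere. A
homomorphism from this union to $G$ restricts to four cells
$(\alpha_{00},\alpha_{10},\alpha_{01},\alpha_{11})$, which we call a \emph{square} of $G$. We say that
$\alpha_{1j}$ is an \emph{east neighbour} of $\alpha_{0j}$ and that $\alpha_{i1}$ is a \emph{north
neighbour} of $\alpha_{i0}$. West and south neighbours are defined conversely.

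Each such union is connected and has at most $21$ vertices, and there are finitely many up to
isomorphism. So the cells and squares of $G$ can be listed in polynomial time. Homomorphisms map cells
to cells and squares to squares, and preserve symbols.

\begin{lemma}\label{lem:rigid}
Let $G$ be a planar labelled graph.
\begin{enumerate}
\item Two cells with the same symbol and the same centre that agree in three rim positions are equal.
\item Every cell has at most one neighbour of each of the four kinds.
\end{enumerate}
\end{lemma}

\pf For Part~1, let $v$ be the centre. The label $\lambda(v,u)$ determines the position of a rim vertex
$u$, so a vertex on both rims has the same position on both. Suppose that the cells differ. Take a maximal
run of consecutive positions in which they differ, and let $p$ and $q$ be the common vertices just before
and just after it. The two rims give two paths from $p$ to $q$ through this run, and the rest of the first
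rim gives a third. As the rims have at least three common vertices, $p\ne q$ and the third path has an inner
vertex. The three paths are internally disjoint, and each has an inner vertex adjacent to $v$. So $G$
contains a subdivision of $K_{3,3}$, a contradiction.

For Part~2, let $\beta$ be an east neighbour of $\alpha$. The centre of $\beta$ is the vertex of $\alpha$ in
position E, and the label between the two centres determines the symbol of $\beta$. The vertex of $\beta$ in
position W is the centre of $\alpha$. Its upper and lower neighbours on the rim of $\beta$ are the upper and
lower neighbours of position E on the rim of $\alpha$. By Part~1, $\beta$ is determined. The other three
kinds are handled in the same way.~\qed

\medskip

A \emph{rectangle} in $G$ is an array of cells $a(p,q)$, with $0\le p\le i$, $0\le q\le j$ and $i,j\ge1$, in
which every $2\times2$ block is a square of $G$ and the symbol of $a(0,0)$ is left and bottom. Its
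\emph{corner} is $a(i,j)$. The rectangle is \emph{full} if the symbol of its corner is right and top.

Suppose that $G$ is planar. In any rectangle, $p$ is the number of west steps from $a(p,q)$ to the first left
cell, and $q$ is the number of south steps to the first bottom cell. By Lemma~\ref{lem:rigid}, a cell
therefore has the same coordinates in all rectangles that contain it, and a rectangle is determined by its
corner. From any cell of a full rectangle we reach the corner by going east to a right cell and then north to
a top cell. So distinct full rectangles have no cell in common.

\begin{lemma}\label{lem:list}
Let $G$ be a planar labelled graph. The full rectangles of $G$ are exactly the arrays obtained by restricting
a homomorphism $S_Q\to G$, for some picture $Q$, to the wheels at the points of $Q$. All these pictures and
homomorphisms can be listed in polynomial time.
\end{lemma}

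\pf A homomorphism clearly gives a full rectangle. Conversely, let $a$ be a full rectangle. Its symbols form a
picture $Q$, as observed in Section~\ref{sec:pictures}. Map each point $z$ to the centre of $a(z)$. Map a face
vertex lying in direction $d$ from $z$ to the vertex of $a(z)$ in position $d$.

This is well defined for an inner face vertex, because the four surrounding cells form a square. It is well
defined for the pole, because the cells of two consecutive boundary points belong to a common square and so
agree in position \emph{out}. Similarly, if a point $z'$ lies in direction $d$ from $z$, then $a(z)$ and
$a(z')$ belong to a common square, so the vertex of $a(z)$ in position $d$ is the centre of $a(z')$. Labels in
spheres depend only on symbols and directions. Hence the map is a homomorphism $S_Q\to G$, and it restricts to
$a$.

To list the full rectangles, try every cell as the corner. Find its coordinates by walking west and south,
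giving up if a neighbour is missing or a cell repeats. Then fill in the only possible array and check it.~\qed

\medskip

A \emph{state} of a cell says whether the cell is \emph{marked}, and gives it either one tile from $\Gamma$ or
no tile. A cell is \emph{ready} if it is marked, left or bottom. An assignment of states to the cells of a
labelled graph is \emph{valid} if every square $(\alpha_{00},\alpha_{10},\alpha_{01},\alpha_{11})$ obeys three
rules.
\begin{description}
\item[Rule (a):] If $\alpha_{10}$ and $\alpha_{01}$ are ready, then $\alpha_{11}$ is marked.
\item[Rule (b):] If $\alpha_{11}$ is marked, right and top, then it has a tile.
\item[Rule (c):] If $\alpha_{11}$ has a tile, then all four cells have tiles, and their symbols and tiles form
a block of $\Theta$.
\end{description}

\begin{lemma}\label{lem:valid}
\begin{enumerate}
\item If a labelled graph $K$, planar or not, has a valid assignment, then every homomorphism $S_Q\to K$ yields
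a tiling of $Q$ by reading off the tiles of the cells.
\item Given a planar labelled graph $G$ and a tiling of every picture whose sphere maps to $G$, one can find a
valid assignment for $G$ in polynomial time.
\end{enumerate}
\end{lemma}

\pf For Part~1, Rule~(a) and induction on $i+j$ show that the cell of every point $(i,j)$ with $i,j\ge1$ is
marked. By Rule~(b) the cell of $(m,h)$ has a tile. Rule~(c) and downward induction then give a tiling.

For Part~2, mark exactly the corners of rectangles; they can be found as in Lemma~\ref{lem:list}. Tile each full
rectangle according to the given tiling of its picture, and give no other cell a tile. This is consistent, since
a cell occurs at most once among the full rectangles. Rule~(b) is immediate. If $\alpha_{11}$ has a tile, then it
is an entry $a(i,j)$ of a full rectangle, and $i,j\ge1$ because $\alpha_{11}$ is neither left nor bottom. By
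Lemma~\ref{lem:rigid} the square is a block of that rectangle, so Rule~(c) holds.

It remains to check Rule~(a). Let $\alpha_{10}$ and $\alpha_{01}$ be ready. In any square, $\alpha_{10}$ is not
left and $\alpha_{01}$ is not bottom.

\smallskip\noindent\textbf{Case 1: $\alpha_{10}$ is bottom and $\alpha_{01}$ is left.} The square is itself a
rectangle with corner $\alpha_{11}$.

\smallskip\noindent\textbf{Case 2: exactly one of these two statements holds.} By symmetry, let $\alpha_{10}$ be
bottom. Then $\alpha_{01}$ is marked, so it is the corner of a rectangle. Its south neighbour $\alpha_{00}$ is
bottom, so this rectangle has two rows. Appending the column $(\alpha_{10},\alpha_{11})$ gives a rectangle with
corner $\alpha_{11}$.

\smallskip\noindent\textbf{Case 3: neither statement holds.} Then $\alpha_{10}$ and $\alpha_{01}$ are corners of
rectangles, and both rectangles contain $\alpha_{00}$. This cell has the same coordinates $(i,j)$ in both. They
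agree on $\{0,\dots,i\}\times\{0,\dots,j\}$, since those entries are reached from $\alpha_{00}$ by west and south
steps. Their union, with $\alpha_{11}$ placed at $(i+1,j+1)$, is a rectangle.

\smallskip
In every case $\alpha_{11}$ is marked.~\qed

\subsection{A Finite Target}\label{sec:finite}

We need the following consequence of the existence of low tree-depth colourings.

\begin{theorem}[Ne\v{s}et\v{r}il and Ossona de Mendez~\cite{NO1,NO2}]\label{thm:NO}
There is a constant $N_0$ such that every planar graph has a proper colouring with $N_0$ colours, computable in
polynomial time, in which every path on $2^{21}$ vertices uses more than $21$ colours.
\end{theorem}

\begin{lemma}\label{lem:compress}
There is a constant $N$, computable from $\Gamma$, with the following property. Given a planar labelled graph $G$
with a valid assignment, one can find in polynomial time a homomorphism from $G$ to a labelled graph $K$ that has
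at most $N$ vertices and has a valid assignment.
\end{lemma}

\pf Let $\chi$ be a colouring from Theorem~\ref{thm:NO}. Below, $I$ ranges over the sets of at most $21$ colours.
Let $G_I$ be the subgraph induced by the colours in $I$, and let $F_I$ be a depth-first search forest of $G_I$. Its
depth is less than $2^{21}$, and every edge of $G_I$ joins a vertex to one of its ancestors. Consequently, every
connected subgraph of $G_I$ has a unique vertex of least depth, which is an ancestor of all its other vertices.

\medskip\noindent\textbf{Claim:} There is a map $\kappa$ from $V(G)$ to a set of bounded size such that the state
of a cell is determined by its symbol and the values of $\kappa$ in its positions.

\smallskip\noindent\textbf{Proof of Claim:} Let $\pi(v)$ consist of $\chi(v)$ and the depths of $v$ in all $F_I$
with $\chi(v)\in I$. The \emph{profile} of a cell consists of its symbol and the values of $\pi$ in its positions.

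Given a cell, let $I$ be its set of colours. Let $r_1$ be its rim vertex of least depth in $F_I$, and let $r_2,r_3$
follow $r_1$ on the rim, in a cyclic order fixed for each symbol. Then $r_1$ is an ancestor of $r_2$ and $r_3$, these
two are adjacent, and the centre is adjacent to all three. So the four vertices lie on one path from a root. Call the
deepest of them the \emph{key} of the cell. The profile determines $I$, the four positions and their depths. Hence the
profile and the key determine the four vertices, and by Lemma~\ref{lem:rigid} they determine the cell.

Let $\kappa(v)$ consist of $\pi(v)$ and the set of pairs (profile, state) of the cells with key $v$. This set has at
most one pair for each profile. From the symbol and the $\kappa$-values of a cell we recover its profile, then the
position of its key, and then its state. This proves the claim.

\medskip

For $v\in V(G_I)$, let the \emph{tag} of $v$ consist of $\kappa(v)$ and the set of pairs (depth of $u$ in $F_I$,
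$\lambda(u,v)$) over the ancestors $u$ adjacent to $v$. Working up from the leaves, let the \emph{type} of $v$ consist
of its tag and the set of types of its children. Let $h_I(v)$ be the sequence of types on the path from the root to
$v$. Finally, put
\[
\tau(v)=\bigl(\chi(v),\,\kappa(v),\,(h_I(v))_{I\ni\chi(v)}\bigr).
\]
The depths and the number of tags are bounded, so the number of possible values of $\tau$ is bounded by a constant $N$
computable from $\Gamma$. Let $K$ have the values of $\tau$ as its vertices and, for each edge $uv$ of $G$, an edge
$\tau(u)\tau(v)$ with label $\lambda(u,v)$. There are no loops, as $\chi$ is proper. We show next that the labels do
not conflict.

Fix $I$. For every value $s$ of $h_I$, in order of length, choose a vertex $r(s)$ with $h_I(r(s))=s$. If $s$ has more
than one entry, choose $r(s)$ among the children of $r(s^-)$, where $s^-$ is $s$ without its last entry. This is
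possible because a type records the types of the children. For $v\in V(G_I)$ put $\rho_I(\tau(v))=r(h_I(v))$. This
vertex has the same tag as $v$, and in particular the same value of $\kappa$.

Let $uv$ be an edge of $G_I$, with $u$ an ancestor of $v$. Then $\rho_I(\tau(u))$ is the ancestor of $\rho_I(\tau(v))$
at the depth of $u$. By equality of tags, these two vertices are joined by an edge with label $\lambda(u,v)$. Taking
$I=\{\chi(u),\chi(v)\}$ shows that $\tau(u)$ and $\tau(v)$ determine $\lambda(u,v)$. So $K$ is a labelled graph and
$\tau$ is a homomorphism. Moreover, each $\rho_I$ is a homomorphism to $G$ from the subgraph of $K$ induced by the
colours in $I$.

Give a cell $\alpha$ of $K$ the state of the cell $\rho_I\circ\alpha$ of $G$, where $I$ contains the colours of
$\alpha$. By the claim, this does not depend on $I$. A square of $K$ uses at most $21$ colours, so one $\rho_I$ maps it
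to a square of $G$ with the same symbols and states. Hence the assignment is valid.~\qed

\begin{theorem}\label{thm:target}
There is a finite labelled graph $H$, computable from $W$, such that each of the following can be done in polynomial
time.
\begin{enumerate}
\item Given a homomorphism $S_Q\to H$, find a tiling of $Q$.
\item Given a planar labelled graph $G$ and a tiling of every picture whose sphere maps to $G$, find a homomorphism
$G\to H$.
\end{enumerate}
In particular, a planar labelled graph maps to $H$ if and only if it contains no copy of the sphere of a bad picture.
\end{theorem}

\pf Let $H$ be the disjoint union of all labelled graphs on at most $N$ vertices, up to isomorphism, that have a valid
assignment. Cells and squares are images of connected graphs, so $H$ has a valid assignment. Part~1 follows from
Lemma~\ref{lem:valid}, and Part~2 from Lemmas~\ref{lem:valid} and~\ref{lem:compress}. The last statement then follows
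from Lemma~\ref{lem:inj}.~\qed

\section{Proving the Equivalences}\label{sec:equiv}

Let $H$ be given by Theorem~\ref{thm:target}, with $V(H)=\{1,\dots,k\}$ and labels $\lambda_H$. Put $\lambda_H(p,q)=0$
whenever $p$ and $q$ are equal or non-adjacent. Define
\[
\mu(j)=3J^2+2Jj-j^2\qquad\text{and}\qquad M_{p,q}=\mu(\lambda_H(p,q)).
\]
The function $\mu$ is concave, and it is nonnegative on $[-J,J]$. Let $\bcal=\{B^1,B^3,\dots,B^{J-1}\}$, where
$B^i_{p,q}=1$ if $\lambda_H(p,q)=i$, and $B^i_{p,q}=0$ otherwise. These matrices are computable from $W$, so the next
two lemmas prove Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:upper}
For planar instances of $\mwop(\bcal)$, and for planar instances of $\mwdp(\{M\})$ with loops and parallel arcs allowed,
the maximum weight can be computed in polynomial time with an oracle for $L(W)$. An optimal partition can be found in
polynomial time with an oracle that solves $W$.
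\end{lemma}

\pf A loop contributes the same weight to every partition, so we may assume that there are none. Let $G$ be the underlying
simple graph of the instance $(D,c,f)$. Fix an order $(u,v)$ for the ends of each edge $e$, and write $\lambda_e$ for
$\lambda(u,v)$. A partition $P$ induces the labelling $\lambda^P_e=\lambda_H(P(u),P(v))$ of $G$, and
\[
w^P(D)=\sum_{e\in E(G)}g_e(\lambda^P_e)
\]
for functions $g_e$ on the integers in $[-J,J]$ that we now describe. For each edge we choose a maximizer $\lambda^*_e$ of
$g_e$. If $\lambda^*_e$ is odd, we also find an \emph{even} integer $\lambda'_e$ that maximizes $g_e$ among all arguments
other than $\lambda^*_e$.

\smallskip\noindent\textbf{Case 1: $\mwdp(\{M\})$.} Here $g_e(j)=c_1\mu(j)+c_2\mu(-j)$, where $c_1$ and $c_2$ are the total
weights of the arcs from $u$ to $v$ and from $v$ to $u$. Let $\lambda^*_e$ be any maximizer. If it is odd, then both
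$\lambda^*_e-1$ and $\lambda^*_e+1$ lie in $[-J,J]$. As $g_e$ is concave, the better of the two can be taken as
$\lambda'_e$.

\smallskip\noindent\textbf{Case 2: $\mwop(\bcal)$.} Order the ends of $e$ so that $uv$ is the arc, and let $f(uv)=B^i$. Then
$g_e(i)=c(uv)$ and $g_e$ vanishes elsewhere. Take $\lambda^*_e=i$ and $\lambda'_e=0$.

\smallskip
The edges with odd $\lambda^*_e$, directed according to the signs of their labels, form a planar oriented graph $G^*$. Give
each of them the price $p_e=g_e(\lambda^*_e)-g_e(\lambda'_e)\ge0$. Using Lemmas~\ref{lem:list} and~\ref{lem:tiles} and the
oracle, list the family $\scal$ of images in $(G,\lambda^*)$ of spheres of bad pictures. By Lemma~\ref{lem:inj}, these are
cyclic triangulations in $G^*$. Using Theorem~\ref{thm:hit}, find a cheapest set $Y$ of arcs of $G^*$ that meets all of them.
We claim that
\begin{equation}\label{eq:opt}
\max_P w^P(D)=\sum_{e\in E(G)}g_e(\lambda^*_e)-\sum_{e\in Y}p_e .
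\end{equation}

Let $P$ be any partition. Suppose that $\lambda^P$ agrees with $\lambda^*$ on all edges of some $S\in\scal$. These labels are
nonzero, so $P$ restricts to a homomorphism $S\to H$, contrary to Theorem~\ref{thm:target}. Thus the arcs $e$ of $G^*$ with
$\lambda^P_e\ne\lambda^*_e$ meet every member of $\scal$. Each of them satisfies $g_e(\lambda^P_e)\le g_e(\lambda^*_e)-p_e$.
Hence $w^P(D)$ is at most the right-hand side of~\eqref{eq:opt}.

Conversely, obtain $\lambda$ from $\lambda^*$ by replacing $\lambda^*_e$ with $\lambda'_e$ for every $e\in Y$. The new labels
are even, while spheres have only odd labels. So every sphere in $(G,\lambda)$ is a sphere in $(G,\lambda^*)$ that avoids $Y$,
and its picture is not bad. By Theorem~\ref{thm:target} there is a homomorphism $P:(G,\lambda)\to H$. Then
$\lambda^P=\lambda$, and $P$ attains the right-hand side of~\eqref{eq:opt}.

This computes the maximum weight. An oracle that solves $W$ also decides $L(W)$, and by Lemma~\ref{lem:tiles} it provides a
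tiling of every picture whose sphere maps to $(G,\lambda)$. Theorem~\ref{thm:target} then constructs $P$ in polynomial
time.~\qed

\begin{lemma}\label{lem:lower}
For each of $\mwsdp(\{M\})$ and $\mwop(\bcal)$ on planar digraphs, deciding $L(W)$ reduces in polynomial time to computing the
maximum weight, and solving $W$ reduces in polynomial time to finding an optimal partition.
\end{lemma}

\pf Given $x$, construct a large picture $Q$ of $x$ and the sphere $S_Q$, with labels $\lambda$.

For $\mwop(\bcal)$, give every arc $uv$ of $S_Q$ weight $1$ and the matrix $B^{\lambda(u,v)}$.

For $\mwsdp(\{M\})$, replace every edge $uv$ by two opposite arcs with weights $c(uv)=J+i$ and $c(vu)=J-i$, where
$i=\lambda(u,v)$. If $\lambda_H(P(u),P(v))=j$, then these two arcs contribute
\[
(J+i)\mu(j)+(J-i)\mu(-j)=2J\bigl(3J^2+i^2-(j-i)^2\bigr).
\]

In both instances the contribution of an edge $uv$ has an explicit upper bound, namely $1$ or $2J(3J^2+i^2)$, which is attained
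exactly when $\lambda_H(P(u),P(v))=\lambda(u,v)$. So a partition attains the sum of these bounds if and only if it is a
homomorphism $S_Q\to H$.

Such a homomorphism yields a tiling of $Q$ by Theorem~\ref{thm:target}, and hence a witness for $x$ by Lemma~\ref{lem:tiles}.
Conversely, let $x\in L(W)$, so that $Q$ has a tiling. Any homomorphism $S_{Q'}\to S_Q$ preserves ports. It therefore maps points
to points with the same symbol and respects directions, so it fixes $(0,0)$ and all other coordinates. Since it also maps the top
right point to the top right point, $Q'=Q$. By Theorem~\ref{thm:target}, $S_Q$ maps to $H$.

Thus the maximum weight equals the sum of the bounds exactly when $x\in L(W)$, and in that case every optimal partition yields a
witness.~\qed

\section{Discussion}\label{sec:disc}

We have shown that on planar digraphs the optimum of \mwdp can have the complexity of any language in \NP, already for one matrix.
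The construction needs very many parts, and it is natural to ask for the least $k$ at which the planar dichotomy fails, assuming
$\PP\ne\NP$.

Our proof depends on the directions of the arcs, since it is the directed triangles that make the covering problem of
Section~\ref{sec:hit} totally unimodular. We do not know whether a planar dichotomy holds for computing the optimum when all
matrices are symmetric, or for $\mwop$ with a single matrix. The proof also depends on triangles and on planar duality, so planar
bipartite digraphs and larger minor-closed classes, such as apex graphs, are not covered by our argument.

\end{document}
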